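\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{[a,b]}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\eb}{\bar{e}}
\newcommand{\vb}{\dot{\bar{x}}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A maximum principle convexified only across scales]
{A Maximum Principle Convexified Only Across Scales for Lipschitz Problems with State, Regular Mixed and Endpoint Equality Constraints}
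\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49K15, 49K21; Secondary: 49J52, 93B05.}
\keywords{maximum principle, nonsmooth analysis, state constraints, mixed constraints, abnormal extremals.}

\begin{document}

\begin{abstract}
We prove a maximum principle for problems with Lipschitz data, a pure state constraint and a mixed constraint satisfying the bounded slope condition. Its adjoint inclusion is averaged only over the blow-ups of the data along the optimal process. It implies the partially convexified Euler--Lagrange inclusion, and it has no convex hull at almost every time at which the dynamics and the distance to the mixed constraint are directionally differentiable. No convexity, calmness or normality is assumed, and both endpoints may be fixed. Transversality is stated with the Clarke subdifferential of the cost and a Boltyanskii cone to the endpoint set. Examples show that the average cannot be omitted for general Lipschitz data, and that the Boltyanskii cone cannot in general be traded for the limiting normal cone. The proof rests on a multiplier rule for topological obstructions in $L^2$.
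\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much convexification the adjoint inclusion of the nonsmooth maximum principle needs when nothing is known about normality. We study
$$(P)\quad
\left\{
\begin{array}{l}
\text{Minimize } l(x(a),x(b))\\
\text{subject to}\\
\quad\dot x(t)=f(t,x(t),u(t))\quad\text{a.e. } t\in\I\\
\quad h(t,x(t))\le 0\quad\text{for all } t\in\I\\
\quad(x(t),u(t))\in S(t)\quad\text{a.e. } t\in\I\\
\quad(x(a),x(b))\in E.
\end{array}\right.
$$
A process consists of an absolutely continuous $x\colon\I\to\R^n$ and a measurable $u\colon\I\to\R^k$, and it is admissible when it meets all the constraints. An admissible process $(\xb,\ub)$ is a \emph{local minimum} if, for some $\eps>0$, no admissible process with $\|x-\xb\|_\infty\le\eps$ and $\|u-\ub\|_{L^1}\le\eps$ has lower cost. Strong local minima are included. Our \emph{basic hypotheses} are that $f$ and the graph of $S$ are $\mathcal L\times\mathcal B$ measurable, that $S(t)$ and $E$ are closed, and that $l$ is locally Lipschitz.

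Clarke and de Pinho \cite{CdP10} treated nonsmooth mixed constraints under a bounded slope condition (see also \cite{LY16}). Biswas and de Pinho \cite{BdP11} added the state constraint. For convex velocity sets they obtained the adjoint inclusion
\begin{equation}\label{clarke}
(\dot p(t),0)\in\partial^C_{x,u}\ip{-q(t)}{f(t,\xb(t),\ub(t))}+N^C_{S(t)}(\xb(t),\ub(t)),
\end{equation}
where $q$ is $p$ corrected by the state constraint multiplier. Convexity of the velocity sets was removed in \cite{BdP15,BdPV16}. The sharpest general adjoint inclusion we know of is the extended Euler--Lagrange inclusion \cite{LR94,Mor95,Iof97,VZ98,Cla05,BBV13}. For $(P)$ it gives $\dot p(t)\in\co\mathcal D(t,q(t))$, where
\begin{equation}\label{defD}
\mathcal D(t,q)=\big\{\alpha:\ (\alpha,0)\in\partial^L_{x,u}\ip{-q}{f(t,\xb(t),\ub(t))}+N^L_{S(t)}(\xb(t),\ub(t))\big\}.
\end{equation}
The convex hull appears because derivatives of approximate costates converge only weakly. It does lose information. For complementarity constraints, Guo and Ye \cite{GY16} obtain the sign conditions of M-stationarity for a multiplier that need not be the one in the adjoint equation. Limiting calculus in Lebesgue spaces convexifies in the same way \cite{MW18}. The closest result without a hull known to us is that of Harder and Wachsmuth \cite{HW22}, for a class of complementarity problems in Lebesgue spaces.

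We show that the hull is needed only to account for oscillation of the data from one scale to another. Magnify the data around the optimal process by factors tending to infinity. The magnified data need not converge, but along a subsequence they have a limit distribution $\nu_t$. We prove that $\dot p(t)$ is a $\nu_t$-average of elements of $\mathcal D(t,q(t))$, one for each blow-up. Where the data are directionally differentiable there is a single blow-up, and so $\dot p(t)\in\mathcal D(t,q(t))$.

The main difficulty comes from endpoint equality constraints. They cannot be penalized exactly in the abnormal case, and a limit of penalized problems brings the hull back. We therefore argue topologically. Theorem~\ref{TM} says that if there is no unconvexified multiplier, then every sphere of descent directions can be filled with descent directions. This produces the family of variations needed for a fixed point argument. The proof of Theorem~\ref{TM} combines Clarke's decoupling \cite{Cla93} with a minimax version of the Borwein--Preiss iteration \cite{BP87}, in which minimax values are localized on closed sets in the spirit of \cite{GP89}. Fixed point proofs of the maximum principle are classical. For inclusions they have been carried out with convex linearizations \cite{Fra87,Tua95}; our linearization is nonconvex.

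The method affects the transversality condition, which we state with the Clarke subdifferential of $l$ and a Boltyanskii cone to $E$. For convex or smooth regular endpoint data this is the usual condition. For a general closed $E$ the change cannot be avoided: Example~\ref{ex2} satisfies all the hypotheses of \cite{BdP11} and has differentiable dynamics, yet it has no unconvexified multiplier compatible with $N^L_E$. That example is inspired by Bressan's \cite{Bre07}; see \cite{Sus07} for the distinction between topological and limiting proofs.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $d_A$ for the Euclidean distance to a set $A$, and $r^-=\max\{-r,0\}$. The finite nonnegative Borel measures on $\I$ form the set $C^\oplus(\I;\R)$. The proximal, limiting and Clarke normal cones are $N^P$, $N^L$, $N^C$, and the corresponding subdifferentials are $\partial^P$, $\partial^L$, $\partial^C$; see \cite{Cla83,RW98,Vin00}. For a Lipschitz function $\varphi\colon\R^d\to\R$ we put
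$$M(\varphi)=\operatorname{cl}\bigcup_{z\in\R^d}\partial^P\varphi(z).$$
This set is compact, and in general it is not convex.

A closed convex cone $C$ is a (Boltyanskii) \emph{approximating cone} to $E$ at $\eb$ if, for some $r>0$, there is a continuous map $\chi\colon C\cap r\B\to E$ with $\chi(c)=\eb+c+o(|c|)$. Its polar is $C^\circ=\{v:\ip vc\le0\ \forall c\in C\}$. If $E$ is convex, the tangent cone is an approximating cone, with $\chi(c)$ the projection of $\eb+c$ on $E$, and then $C^\circ=N^L_E(\eb)$. By a change of coordinates the same is true when $E$ is defined by $C^1$ equalities and inequalities with linearly independent active gradients.

We use two further published results. The first concerns Young measures \cite{Val90}. Let $\FF$ be a compact metric space and let $\varphi^i\colon\I\to\FF$ be measurable. Then some subsequence \emph{generates} a measurable family $(\nu_t)$ of probability measures on $\FF$. This means that
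\begin{equation}\label{young}
\int_a^b g(t,\varphi^i_t)\,dt\to\int_a^b\!\!\int_\FF g(t,\varphi)\,\nu_t(d\varphi)\,dt
\end{equation}
for every bounded Carath\'eodory function $g$ (measurable in $t$, continuous in $\varphi$). For almost every $t$, the measure $\nu_t$ is carried by the cluster points of $(\varphi^i_t)_i$.

The second is the selection theorem of Bressan and Colombo \cite[Theorem 3]{BC88}. A subset of $L^1(\I;\R^n)$ is \emph{decomposable} if, together with $v$ and $w$, it contains $1_Av+(1-1_A)w$ for every measurable $A$. A lower semicontinuous multifunction from a separable metric space to the nonempty closed decomposable subsets of $L^1(\I;\R^n)$ has a continuous selection.

\section{Auxiliary Results}

We begin with a way of realizing convex combinations by switching in time. Let $\Theta$ be a compact metric space, and let $\psi_1,\dots,\psi_R\colon\Theta\to[0,1]$ be continuous with $\sum_r\psi_r\le1$. Divide $\I$ into $N$ equal intervals. In each of them mark off consecutive subintervals of relative lengths $\psi_1(\theta),\dots,\psi_R(\theta)$, and let $A^N_r(\theta)$ be the union of the $r$-th subintervals. These sets are disjoint, and $\theta\mapsto1_{A^N_r(\theta)}$ is continuous into $L^1$.

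\begin{lemma}\label{split}
As $N\to\infty$, $\int_{A_r^N(\theta)}g\,dt\to\psi_r(\theta)\int_a^b g\,dt$, uniformly for $\theta\in\Theta$ and $g$ in a compact subset of $L^1$.
\end{lemma}

\begin{proof}
For a single continuous $g$ this follows from uniform continuity. Both sides are linear in $g$ with norm at most $1$, and continuous functions are dense in $L^1$.
\end{proof}

\begin{lemma}\label{blow}
Let $G\subset\R^d$ be closed, $\bar z\in G$ and $\tau_i\downarrow0$. Let $\varphi_i$ be the distance to $G_i=(G-\bar z)/\tau_i$ in a fixed norm. If $\varphi_i\to\varphi$ locally uniformly, then $M(\varphi)\subset N^L_G(\bar z)$.
\end{lemma}

\begin{proof}
Let $\pi\in\partial^P\varphi(z)$. For large $\sigma$, $z$ is the only minimizer of $\varphi-\ip\pi\cdot+\sigma|\cdot-z|^2$ on a closed ball about $z$. Replacing $\varphi$ by $\varphi_i$ gives minimizers $z_i\to z$, so that $\pi_i=\pi-2\sigma(z_i-z)\in\partial^P\varphi_i(z_i)$ for large $i$. Let $z_i'$ be a nearest point to $z_i$ in $G_i$. These points are bounded because $0\in G_i$. For $z'\in G_i$ we have $\varphi_i(z_i+z'-z_i')\le\varphi_i(z_i)$, and the proximal inequality gives $\pi_i\in N^P_{G_i}(z_i')=N^P_G(\bar z+\tau_iz_i')$. Hence $\pi$ lies in the closed set $N^L_G(\bar z)$.
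\end{proof}

We now come to the main tool. Let $(\nu_t)$ be a measurable family of probability measures on a compact metric space $\FF$. Put $\Omega=\I\times\FF$, $m=dt\otimes\nu_t$ and $H=L^2(\Omega,m;\R^d)$. Let $\Lambda(\omega,z)$ be real valued, measurable in $\omega\in\Omega$ and Lipschitz in $z\in\R^d$ with a rank independent of $\omega$. Assume $\Lambda(\omega,0)=0$, and define
$$\Phi(z)=\int_\Omega\Lambda(\omega,z(\omega))\,dm,\qquad z\in H.$$
Let $Y$ be a convex cone containing $0$ in a normed space, and let $L$ be a bounded linear map from that space into $H$. Finally, let $s\colon Y\to\R$ be continuous, convex and positively homogeneous.

\begin{theorem}\label{TM}
Suppose that no $\pi\in H$ satisfies both
\begin{gather}
\pi(\omega)\in M(\Lambda(\omega,\cdot))\quad m\text{-a.e.},\label{m1}\\
\ip\pi{Ly}+s(y)\ge0\quad\text{for all }y\in Y.\label{m2}
\end{gather}
Then $D=\{y\in Y:\Phi(Ly)+s(y)<0\}$ is nonempty, and every continuous map from the boundary of a simplex into $D$ extends to a continuous map from the simplex into $D$.
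\end{theorem}

\begin{proof}
Let $\Theta$ be a simplex and let $y^\partial\colon\partial\Theta\to D$ be continuous. We allow $\Theta$ to be a point with empty boundary; this case gives the first assertion. We assume that $y^\partial$ has no extension and construct $\pi$.

\smallskip
\noindent\textbf{Step 1:} \emph{Set up a sequence of minimax problems.}

Let $k_\Phi$ be a Lipschitz rank of $\Phi$ on $H$. For $(y,e)\in Y\times H$ define
$$J_0(\theta,y,e)=\Phi(Ly+e)+s(y)+\sigma\|e\|^2+\frac{k_\Phi^2}{4\sigma}\ \ge\ \Phi(Ly)+s(y),$$
where $\sigma>0$ is so large that $J_0(\theta,y^\partial(\theta),0)<0$ on $\partial\Theta$. A \emph{filling} is a continuous map $G\colon\Theta\to Y\times H$ equal to $(y^\partial,0)$ on $\partial\Theta$. Fillings exist because $Y$ is convex.

We define functions $J_i$, numbers $c_i$ and fillings $G_i=(y_i,e_i)$ by induction. Put $\epsilon_i=8^{-i}$, $\delta_i=2^{-i-1}$ and $Z_{-1}(G)=\Theta$. Given $J_i$, let
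$$c_i=\inf_G\ \max_{\theta\in Z_{i-1}(G)}J_i(\theta,G(\theta)),\qquad
Z_i(G)=\{\theta:\ J_j(\theta,G(\theta))\ge c_j\text{ for }0\le j\le i\}.$$
Choose a filling $G_i$ for which the maximum is less than $c_i+\epsilon_i$, and set
$$J_{i+1}(\theta,y,e)=J_i(\theta,y,e)+\delta_i\|e-e_i(\theta)\|^2 .$$
Since $y^\partial$ has no extension, $c_0\ge0$, and so $Z_i(G)$ does not meet $\partial\Theta$ for $i\ge 0$. A point at which the above maximum is attained lies in $Z_i(G)$. By induction,
\begin{equation}\label{alive}
Z_i(G)\text{ is compact and nonempty for every filling }G.
\end{equation}
We have $c_{i+1}\ge c_i$ because $J_{i+1}\ge J_i$. Testing with $G_i$ gives $c_{i+1}<c_i+\epsilon_i$.

Write $Z_i=Z_i(G_i)$. For $\theta\in Z_i$ and $j<i$, evaluation at $(\theta,G_i(\theta))$ yields
$$\delta_j\|e_i(\theta)-e_j(\theta)\|^2=J_{j+1}-J_j\le J_i-c_j<\epsilon_j+\dots+\epsilon_i .$$
Therefore
\begin{equation}\label{trap}
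\|e_i(\theta)-e_j(\theta)\|\le2^{1-j}\qquad(\theta\in Z_i,\ j<i).
\end{equation}

\smallskip
\noindent\textbf{Step 2:} \emph{Find approximate multipliers.}

Fix $i$ and put $z_i(\theta)=Ly_i(\theta)+e_i(\theta)$. For $0\le j\le i$, the negative gradient of the quadratic part of $J_j$ at $G_i(\theta)$ is
$$\pi_{ij}(\theta)=-2\sigma e_i(\theta)-2\sum_{r<j}\delta_r\,(e_i(\theta)-e_r(\theta)).$$
Let $\varkappa=2(\sigma+1)$ and
$$\mathcal R(z,\pi;y,v)=\big[\Phi(z+v)-\Phi(z)-\ip\pi v+\varkappa\|v\|^2\big]+\big[s(y)+\ip\pi{Ly}+\varkappa\|Ly\|^2\big].$$
Expand the squares and use the subadditivity of $s$. For $(y,v)\in Y\times H$ this gives
\begin{equation}\label{incr}
J_j\big(\theta,G_i(\theta)+(y,v-Ly)\big)-J_j(\theta,G_i(\theta))\le\mathcal R(z_i(\theta),\pi_{ij}(\theta);y,v).
\end{equation}
We claim that there are $\theta_i\in Z_i$ and $\pi_i\in\co\{\pi_{ij}(\theta_i):j\le i\}$ with
\begin{equation}\label{approx}
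\mathcal R(z_i(\theta_i),\pi_i;y,v)\ge-\epsilon_i\quad\text{for all }(y,v)\in Y\times H.
\end{equation}

Suppose not, and fix $\theta\in Z_i$. Consider the vectors $(\mathcal R(z_i(\theta),\pi_{ij}(\theta);y,v))_{j\le i}\in\R^{i+1}$ as $(y,v)$ varies. Their convex hull meets $(-\infty,-\epsilon_i)^{i+1}$. Otherwise a probability vector would separate the two sets, and it would give \eqref{approx} because $\mathcal R$ is affine in $\pi$. A convex combination that works at $\theta$ also works on a neighbourhood of $\theta$ disjoint from $\partial\Theta$.

Cover $Z_i$ by finitely many such neighbourhoods, add $\Theta\setminus Z_i$, and take a subordinate partition of unity. We obtain finitely many pairs $(y^r,v^r)\in Y\times H$ and continuous $\psi_r\ge0$ with the following properties. The sum $\psi=\sum_r\psi_r$ is at most $1$, equals $1$ on $Z_i$ and vanishes on $\partial\Theta$, and
\begin{equation}\label{mix}
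\sum_r\psi_r(\theta)\,\mathcal R(z_i(\theta),\pi_{ij}(\theta);y^r,v^r)\le-\epsilon_i\psi(\theta)\qquad(\theta\in\Theta,\ j\le i).
\end{equation}
We average the $y^r$, but we switch between the $v^r$:
$$\hat y(\theta)=\sum_r\psi_r(\theta)y^r,\qquad\hat v(\theta)=\sum_r1_{A^N_r(\theta)\times\FF}\,v^r.$$
Then $G'=G_i+(\hat y,\hat v-L\hat y)$ is a filling.

The second bracket of $\mathcal R$ is convex in $y$ and vanishes at $y=0$. The first bracket at $\hat v(\theta)$ is the sum over $r$ of the integrals over $A^N_r(\theta)\times\FF$ of
$$\Lambda(\cdot,z_i(\theta)+v^r)-\Lambda(\cdot,z_i(\theta))-\ip{\pi_{ij}(\theta)}{v^r}+\varkappa|v^r|^2 ,$$
where the inner product is taken pointwise. After integration against $\nu_t$, these functions form a compact subset of $L^1\I$ as $\theta$ varies. By Lemma~\ref{split}, \eqref{incr} and \eqref{mix},
$$J_j(\theta,G'(\theta))\le J_j(\theta,G_i(\theta))-\epsilon_i\psi(\theta)+o(1)\qquad(N\to\infty),$$
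uniformly in $\theta$ and $j\le i$.

The continuous function $\min_{j\le i}[J_j(\theta,G_i(\theta))-c_j]$ is negative off $Z_i$ and less than $\epsilon_i$ on $Z_i$. Once $\epsilon_i\psi$ is subtracted, its maximum over $\Theta$ is negative. So $Z_i(G')=\emptyset$ for large $N$, contrary to \eqref{alive}. This proves the claim.

\smallskip
\noindent\textbf{Step 3:} \emph{Take strong limits.}

There are numbers $w_{ir}\in[0,1]$ such that
$$\pi_i=-2\sigma e_i(\theta_i)-2\sum_{r<i}\delta_rw_{ir}\,(e_i(\theta_i)-e_r(\theta_i)).$$
Pass to a subsequence of indices $i$ along which $\theta_i$ converges and $w_{ir}$ converges for each $r$. Then $e_r(\theta_i)$ converges for each $r$, so $e_i(\theta_i)$ is a Cauchy sequence by \eqref{trap}. The tails of the sum are uniformly small, again by \eqref{trap}. Hence $\pi_i$ converges \emph{in norm} to some $\pi\in H$.

With $v=0$, \eqref{approx} gives $s(y)+\ip\pi{Ly}+\varkappa\|Ly\|^2\ge0$ on $Y$ in the limit. Scaling $y$ to zero gives \eqref{m2}.

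Now take $y=0$, write $z^i=z_i(\theta_i)$, and set
$$\Delta_i(\omega)=\sup_{v\in\R^d}\big[\Lambda(\omega,z^i(\omega))-\Lambda(\omega,z^i(\omega)+v)+\ip{\pi_i(\omega)}v-\varkappa|v|^2\big]\ge0 .$$
Test \eqref{approx} with pointwise maximizers over finite sets of rational vectors containing $0$. Monotone convergence then gives $\int\Delta_i\,dm\le\epsilon_i$. Along a further subsequence, $\Delta_i(\omega)\to0$ and $\pi_i(\omega)\to\pi(\omega)$ for almost every $\omega$.

Fix such an $\omega$. Let $v_i$ minimize $\Lambda(\omega,z^i(\omega)+v)-\ip{\pi_i(\omega)}v+2\varkappa|v|^2$ over $\R^d$. Comparison with $v=0$ shows that $\varkappa|v_i|^2\le\Delta_i(\omega)$. Thus the proximal subgradients $\pi_i(\omega)-4\varkappa v_i$ of $\Lambda(\omega,\cdot)$ converge to $\pi(\omega)$, which proves \eqref{m1}.
\end{proof}

\section{The Maximum Principle}

We return to $(P)$. Let $\eb=(\xb(a),\xb(b))$ and $S^\eps(t)=\{(x,u)\in S(t):|x-\xb(t)|\le\eps\}$. Our hypotheses are the following, with constants $k_f$, $k_S$ and $k_h$.

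\begin{itemize}
\item[\textbf{[L]}] For almost every $t$, $f(t,\cdot,\cdot)$ is Lipschitz of rank $k_f$ on a neighbourhood of $S^\eps(t)$.
\item[\textbf{[BS]}] For almost every $t$, if $(x,u)\in S^\eps(t)$ and $(\alpha,\beta)\in N^P_{S(t)}(x,u)$, then $|\alpha|\le k_S|\beta|$.
\item[\textbf{[H]}] The function $h\colon\I\times\R^n\to\R$ is upper semicontinuous, and $h(t,\cdot)$ is Lipschitz of rank $k_h$ on $\xb(t)+\eps\B$ for every $t$.
\end{itemize}

Let $\Gamma$ be the set of pairs $(t,\gamma)$ for which there are $(t_i,x_i,\gamma_i)\to(t,\xb(t),\gamma)$ with $h(t_i,x_i)>0$ and $\gamma_i\in\partial^C_xh(t_i,x_i)$. This set is compact, and $h(t,\xb(t))=0$ whenever $(t,\gamma)\in\Gamma$. The usual hybrid subdifferential is
$$\partial^>_xh(t,\xb(t))=\co\{\gamma:(t,\gamma)\in\Gamma\}.$$

Let $\mathcal T$ be the set of times $t$ at which $f(t,\cdot,\cdot)$ and $d_{S(t)}$ have one-sided directional derivatives at $(\xb(t),\ub(t))$ in every direction. For instance, $t\in\mathcal T$ if the Lipschitz map $f(t,\cdot,\cdot)$ is differentiable, piecewise $C^1$ or semialgebraic, and $S(t)$ is semialgebraic or a finite union of closed convex sets.

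\begin{theorem}\label{main}
Let $(\xb,\ub)$ be a local minimum for $(P)$. Assume the basic hypotheses, {\rm[L]}, {\rm[BS]} and {\rm[H]}, and let $C$ be an approximating cone to $E$ at $\eb$. Then there are an absolutely continuous $p\colon\I\to\R^n$, a measure $\mu\in C^\oplus(\I;\R)$, a bounded Borel function $\gamma\colon\I\to\R^n$ and a scalar $\lambda_0\ge0$ such that
\begin{itemize}
\item[(i)] $\lambda_0+\|p\|_\infty+\mu(\I)>0$;
\item[(ii)] $\dot p(t)\in\co\mathcal D(t,q(t))$ for almost every $t\in\I$, and for almost every $t\in\mathcal T$
\begin{equation}\label{nohull}
(\dot p(t),0)\in\partial^L_{x,u}\ip{-q(t)}{f(t,\xb(t),\ub(t))}+N^L_{S(t)}(\xb(t),\ub(t));
\end{equation}
\item[(iii)] for almost every $t$, $\ip{q(t)}{f(t,\xb(t),u)}\le\ip{q(t)}{\vb(t)}$ whenever $(\xb(t),u)\in S(t)$;
\item[(iv)] $(p(a),-q(b))\in\lambda_0\partial^Cl(\eb)+C^\circ$;
\item[(v)] $\gamma(t)\in\partial^>_xh(t,\xb(t))$ $\mu$-a.e.;
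\item[(vi)] $\operatorname{supp}\mu\subset\{t:h(t,\xb(t))=0\}$.
\end{itemize}
Here
\begin{equation}\label{defq}
q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu\quad(t<b),\qquad q(b)=p(b)+\int_{\I}\gamma\,d\mu .
\end{equation}
\end{theorem}

\begin{remark}
Condition (ii) implies \eqref{clarke}. Unlike \cite{BdP11}, we do not assume that the velocity sets are convex, that $S^\eps(t)$ is bounded, or that the control sets are lower semicontinuous in $x$. If $l$ is $C^1$ or convex and $E$ is of one of the two types described in Section~2, then (iv) is the limiting transversality condition. For other endpoint data we do not claim that condition.
\end{remark}

\begin{remark}
Suppose in addition that $S(t)=\{(x,u):g(t,x,u)\in\Pi\}$, where $\Pi$ is a finite union of convex polyhedra, and that $f$ and $g$ are $C^1$ in $(x,u)$. Suppose also that, along the process, the kernel of $\nabla_{x,u}g^\top$ contains no nonzero element of $N^L_\Pi(g)$. Metric regularity then shows that $d_{S(t)}$ is directionally differentiable, and $N^L_{S(t)}\subset\nabla_{x,u}g^\top N^L_\Pi(g)$ by \cite[Theorem 6.14]{RW98}. So \eqref{nohull} becomes
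$$\dot p=-\nabla_xf^\top q+\nabla_xg^\top\lambda,\qquad0=-\nabla_uf^\top q+\nabla_ug^\top\lambda,\qquad\lambda(t)\in N^L_\Pi(g)\quad\text{a.e.}$$
For complementarity constraints this is M-stationarity in Fritz John form, with the same multiplier in both equations.
\end{remark}

Both parts of (ii) come from one sharper statement. We formulate it for
$$(Q)\quad
\left\{
\begin{array}{l}
\text{Minimize } l(x(a),x(b))\\
\text{subject to}\\
\quad\dot x(t)\in F(t,x(t))\quad\text{a.e. }t\in\I\\
\quad h(t,x(t))\le0\quad\text{for all }t\in\I\\
\quad(x(a),x(b))\in E,
\end{array}\right.
$$
under the hypothesis
\begin{itemize}
\item[\textbf{[F]}] $F$ has nonempty closed values, is measurable in $t$, and for some $\kappa>0$ satisfies $F(t,x)\subset F(t,x')+\kappa|x-x'|\B$ for all $t,x,x'$.
\end{itemize}

Let $\FF$ be the set of functions $\varphi\colon\R^n\times\R^n\to\R$ that vanish at the origin and are Lipschitz of rank $1$ for the norm $\kappa|\xi|+|\eta|$. It is compact and metrizable under locally uniform convergence. The \emph{blow-up} of $F$ along $\xb$ at scale $\tau>0$ is
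$$\varphi^\tau_t(\xi,\eta)=\tau^{-1}d_{F(t,\xb(t)+\tau\xi)}(\vb(t)+\tau\eta).$$
By [F], this is the distance in that norm to the set $(\Gr F(t,\cdot)-(\xb(t),\vb(t)))/\tau$. Thus $t\mapsto\varphi^\tau_t$ is a measurable map into $\FF$. Every sequence $\tau_i\downarrow0$ has a subsequence along which the blow-ups generate a family $(\nu_t)$. Lemma~\ref{blow} shows that, for almost every $t$,
\begin{equation}\label{inN}
M(\varphi)\subset N^L_{\Gr F(t,\cdot)}(\xb(t),\vb(t))\quad\text{for }\nu_t\text{-almost every }\varphi .
\end{equation}

\begin{proposition}\label{prop}
Let $\xb$ be admissible for $(Q)$, with $l$ locally Lipschitz. Assume {\rm[F]} and {\rm[H]}, and let $C$ be an approximating cone to $E$ at $\eb$. Suppose that the blow-ups at scales $\tau_i\downarrow0$ generate $(\nu_t)$. Then at least one of the following holds.
\begin{itemize}
\item[(A)] There are $p,\mu,\gamma,\lambda_0$ satisfying {\rm(i)} and {\rm(iv)--(vi)}, and a bounded measurable function $\alpha\colon\I\times\FF\to\R^n$, such that for almost every $t$
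\begin{gather}
\dot p(t)=\int_\FF\alpha(t,\varphi)\,\nu_t(d\varphi),\qquad(\alpha(t,\varphi),q(t))\in M(\varphi)\quad\nu_t\text{-a.e.},\label{scale}\\
\ip{q(t)}{v}\le\ip{q(t)}{\vb(t)}\quad\text{for all }v\in F(t,\xb(t)).\label{W}
\end{gather}
\item[(B)] There are $\delta,K'>0$ with the following property. For all large $i$ and all $d\in\R^{2n}$ with $|d|\le\delta\tau_i$, some trajectory $x$ of $F$ satisfies the state constraint and
\begin{gather*}
(x(a),x(b))\in E+d,\qquad l(x(a),x(b))\le l(\eb)-\delta\tau_i,\\
|x(a)-\xb(a)|+\|\dot x-\vb\|_{L^1}\le K'\tau_i .
\end{gather*}
\end{itemize}
\end{proposition}

The hull disappears from \eqref{scale} whenever $\nu_t$ is a Dirac mass. This can happen without any directional differentiability, as the following controllability test shows.

\begin{corollary}\label{cor}
Let $F$ be independent of $t$ and satisfy {\rm[F]}, with $0\in F(0)$. Suppose that $p=0$ is the only absolutely continuous function on $\I$ such that, almost everywhere,
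$$(\dot p(t),p(t))\in N^L_{\Gr F}(0,0)\quad\text{and}\quad\ip{p(t)}v\le0\ \text{ for all }v\in F(0).$$
Then the points reachable at time $b$ from $x(a)=0$ form a neighbourhood of $0$.
\end{corollary}

\begin{proof}
Adjoin a state $x_0$ with $\dot x_0=0$ and free endpoints. Take $\xb=0$, $l=x_0(b)$ and $h=-1$, and fix both endpoints of $x$ at $0$. The blow-ups do not depend on $t$, so they converge along some sequence of scales, and $\nu_t$ is a Dirac mass. In case (A) we would have $\mu=0$. The costate of $x_0$ would be constant, equal to $0$ at $a$ and to $-\lambda_0$ at $b$, so $\lambda_0=0$. Then (i), \eqref{inN}, \eqref{scale} and \eqref{W} would contradict the hypothesis. Hence (B) holds.
\end{proof}

\section{Proof of Proposition \ref{prop}}

We assume that (A) fails and prove (B).

\medskip
\noindent\textbf{Step 1:} \emph{Define the first order problem.}

Let $\mathcal W$ be the set of bounded measurable $w$ with $\vb(t)+w(t)\in F(t,\xb(t))$ almost everywhere. Let $Y$ be the set of quadruples $y=(\xi_a,\eta,w,c)$ in which
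\begin{itemize}
\item $\xi_a\in\R^n$ and $c\in C$;
\item $\eta\colon\I\times\FF\to\R^n$ is a bounded Carath\'eodory function;
\item $w$ is a finite nonnegative combination of elements of $\mathcal W$.
\end{itemize}
With supremum norms for $\eta$ and $w$, this is a convex cone in a normed space. To each $y$ we attach the arc
$$\xi(t)=\xi_a+\int_a^t\Big(\int_\FF\eta(t',\varphi)\,\nu_{t'}(d\varphi)+w(t')\Big)dt'.$$
In the setting of Theorem~\ref{TM}, take $\Lambda((t,\varphi),z)=\varphi(z)$ and $Ly(t,\varphi)=(\xi(t),\eta(t,\varphi))$.

Fix unit vectors $\mathbf n_0,\dots,\mathbf n_{2n}$ that span $\R^{2n}$ and sum to zero. Every proper subfamily is linearly independent. For $I\subsetneq\{0,\dots,2n\}$, let $s_I(y)$ be the largest of the numbers
\begin{equation}\label{list}
\begin{aligned}
&\ip g{(\xi(a),\xi(b))}&&\text{for }g\in\partial^Cl(\eb),\\
&\ip\gamma{\xi(t)}&&\text{for }(t,\gamma)\in\Gamma,\\
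&\ip{\mathbf n_j}{(\xi(a),\xi(b))-c}&&\text{for }j\in I.
\end{aligned}
\end{equation}
Let $k_l$ be a Lipschitz rank of $l$ near $\eb$. Put $k_0=\max\{1,k_l,k_h\}$, $K=k_0e^{\kappa(b-a)}$ and
$$D_I=\{y\in Y:\ K\Phi(Ly)+s_I(y)<0\}.$$

\medskip
\noindent\textbf{Step 2:} \emph{Show that Theorem \ref{TM} applies to each $D_I$.}

Suppose that $\pi=(\alpha,\beta)$ satisfies \eqref{m1} and \eqref{m2} with $s=s_I/K$. We show that (A) would follow.

Regard \eqref{list} as a continuous function $T_y$ on the compact disjoint union $X$ of $\partial^Cl(\eb)$, $\Gamma$ and $I$. By \eqref{m2}, the convex cone $\{T_y+K\ip\pi{Ly}:y\in Y\}$ in $C(X)$ misses the open cone of strictly negative functions. Separation gives a nonnegative measure $\rho$ on $X$, of mass $1/K$, such that $\int T_y\,d\rho+\ip\pi{Ly}\ge0$ on $Y$.

We read off the multipliers from the three parts of $\rho$. On $\partial^Cl(\eb)$, let $\lambda_0$ be its mass and write its first moment as $\lambda_0g$ with $g\in\partial^Cl(\eb)$. On $\Gamma$, let $\mu$ be its time marginal and let $\gamma(t)$ be the conditional mean of the second variable. Then (v) and (vi) hold. On $I$, let $\mathbf n=\sum_{j\in I}\rho(\{j\})\mathbf n_j$. With $(g_a,g_b)=\lambda_0g+\mathbf n$, the inequality reads
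$$\ip{g_a}{\xi(a)}+\ip{g_b}{\xi(b)}-\ip{\mathbf n}c+\int\ip\gamma\xi\,d\mu+\int\big(\ip\alpha\xi+\ip\beta\eta\big)\,dm\ge0 .$$
Define $p$ by $p(a)=g_a$ and $\dot p(t)=\int\alpha(t,\varphi)\,\nu_t(d\varphi)$, and define $q$ by \eqref{defq}. Substitute $\xi(t)=\xi(b)-\int_t^b\dot\xi$ and apply Fubini's theorem. The result is
$$\ip{q(b)+g_b}{\xi(b)}-\ip{\mathbf n}c+\int\ip{\beta-q}\eta\,dm-\int_a^b\ip qw\,dt\ge0 .$$
Here $\xi(b)$, $c$, $\eta$ and $w$ vary independently. So $-q(b)=g_b$ and $\mathbf n\in C^\circ$, which gives (iv). Also $\beta=q$ $m$-a.e., which with \eqref{m1} gives \eqref{scale}. Finally $\int\ip qw\,dt\le0$ for all $w\in\mathcal W$, which gives \eqref{W} by measurable selection.

If $\lambda_0=0$ and $\mu=0$, then $\rho$ is carried by the proper subset $I$, and $(p(a),-p(b))=\mathbf n\ne0$. So (i) holds as well. This is (A), which we have excluded.

\medskip
\noindent\textbf{Step 3:} \emph{Construct a simplex of descent directions.}

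Let $\Theta=\{\theta\in\R^{2n+1}:\theta_j\ge0,\ \sum_j\theta_j=1\}$. We construct a continuous map $\Theta\to Y$ that sends each face $\{\theta_j=0\text{ for }j\in I\}$ into $D_I$. This is done by induction on the dimension of the face. The boundary of a face is already mapped into $D_I$, since $D_{I'}\subset D_I$ for $I'\supset I$, and Theorem~\ref{TM} supplies the extension.

Using a partition of unity, approximate this map uniformly by one of the form $y_\theta=\sum_r\psi_r(\theta)y^r$, with finitely many $y^r\in Y$ and continuous $\psi_r\ge0$. Write $\xi_\theta,\eta_\theta,w_\theta,c_\theta$ for the objects attached to $y_\theta$, and put $\Phi_\theta=\Phi(Ly_\theta)$. If the approximation is close enough, there is $\delta>0$ such that
\begin{align}
s_\emptyset(y_\theta)+K\Phi_\theta&\le-2\delta\quad\text{for all }\theta\in\Theta,\label{d1}\\
\ip{\mathbf n_j}{(\xi_\theta(a),\xi_\theta(b))-c_\theta}+K\Phi_\theta&\le-2\delta\quad\text{whenever }\theta_j=0.\label{d2}
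\end{align}
Moreover $w_\theta=\sum_r\beta_r(\theta)w_r$, with finitely many $w_r\in\mathcal W$ and continuous $\beta_r\ge0$. Set
$$R=1+\max_\theta\big(\|\xi_\theta\|_\infty+e^{\kappa(b-a)}\Phi_\theta\big),\qquad\mathcal Z=\{\zeta\in C(\I;\R^n):\|\zeta\|_\infty\le R\}.$$

\medskip
\noindent\textbf{Step 4:} \emph{Select admissible velocities at scale $\tau=\tau_i$.}

From now on, $o(\cdot)$ and $O(\cdot)$ refer to $i\to\infty$ and are uniform in $t$, $\theta$, $\zeta\in\mathcal Z$ and $|d|\le\delta\tau$. Put $\eta^\tau_\theta(t)=\eta_\theta(t,\varphi^\tau_t)$. By \eqref{young} and equicontinuity in $(t,\theta)$,
$$\int_a^t\eta_\theta^\tau\,dt'=\int_a^t\!\!\int_\FF\eta_\theta\,d\nu_{t'}\,dt'+o(1),\qquad
\int_a^b\varphi^\tau_t(\xi_\theta(t),\eta^\tau_\theta(t))\,dt=\Phi_\theta+o(1).$$
For large $i$ the weights $\tau\beta_r(\theta)$ have sum at most $1$. Apply Lemma~\ref{split} to these weights and to the functions $1_{[a,t]}w_r$, with $N$ so large that all errors are at most $\tau^2$. The resulting sets $A_r(\theta)$ have measure $O(\tau)$. The velocity
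$$v_\theta=\vb+\tau\eta^\tau_\theta+\sum_r1_{A_r(\theta)}w_r$$
is continuous in $\theta$ with values in $L^1$. It satisfies
\begin{equation}\label{target}
\xi_\theta(a)+\frac1\tau\int_a^t(v_\theta-\vb)\,dt'=\xi_\theta(t)+o(1),\qquad\|v_\theta-\vb\|_{L^1}=O(\tau).
\end{equation}

Let $\varrho_{\theta,\zeta}(t)$ be the distance from $v_\theta(t)$ to $F(t,\xb(t)+\tau\zeta(t))$. On the sets $A_r(\theta)$ it is $O(\tau)$, by [F] and the definition of $\mathcal W$. Elsewhere it equals $\tau\varphi^\tau_t(\zeta(t),\eta^\tau_\theta(t))$. Hence
\begin{equation}\label{defect}
\frac1\tau\int_a^t\varrho_{\theta,\zeta}\,dt'\le\Phi_\theta+\kappa\int_a^t|\zeta-\xi_\theta|\,dt'+o(1).
\end{equation}

For fixed $i$, consider the nonempty decomposable sets
$$\mathcal V(\theta,\zeta)=\big\{v\in L^1:\ v(t)\in F(t,\xb(t)+\tau\zeta(t)),\ |v(t)-v_\theta(t)|<\varrho_{\theta,\zeta}(t)+\tau^2\ \text{a.e.}\big\}.$$
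We check that $\mathcal V$ is lower semicontinuous. Let $(\theta',\zeta')\to(\theta,\zeta)$ and $v\in\mathcal V(\theta,\zeta)$. Take a measurable nearest point to $v(t)$ in $F(t,\xb(t)+\tau\zeta'(t))$; it converges uniformly to $v$. It satisfies the strict inequality for $(\theta',\zeta')$ outside a set whose measure tends to zero. On that set, use a nearest point to $v_{\theta'}(t)$ instead. All these functions differ from $\vb$ by a uniformly bounded amount, so we obtain elements of $\mathcal V(\theta',\zeta')$ converging to $v$ in $L^1$.

By the Bressan--Colombo theorem, the closure of $\mathcal V$ has a continuous selection $V\colon\Theta\times\mathcal Z\to L^1$. It satisfies the same conditions with a non-strict inequality.

\medskip
\noindent\textbf{Step 5:} \emph{Apply Schauder's theorem.}

Let $|d|\le\delta\tau$, and let $\chi$ be the map associated with $C$. For $(\theta,\zeta)\in\Theta\times\mathcal Z$ define
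\begin{gather*}
\tilde\zeta(t)=\xi_\theta(a)+\frac1\tau\int_a^t(V(\theta,\zeta)-\vb)\,dt',\qquad
\mathbf e=(\zeta(a),\zeta(b))-\frac{\chi(\tau c_\theta)+d-\eb}\tau,\\
\theta_j'=\frac{\theta_j+\ip{\mathbf n_j}{\mathbf e}^-}{1+\sum_r\ip{\mathbf n_r}{\mathbf e}^-}.
\end{gather*}
Let $\zeta'(t)$ be the projection of $\tilde\zeta(t)$ on $R\B$. The map $(\theta,\zeta)\mapsto(\theta',\zeta')$ sends $\Theta\times\mathcal Z$ continuously into itself. For fixed $i$ the arcs $\zeta'$ have a common Lipschitz rank, so the image is relatively compact. Let $(\theta,\zeta)$ be a fixed point.

Since $|\zeta-\xi_\theta|\le|\tilde\zeta-\xi_\theta|$ pointwise, \eqref{target}, \eqref{defect} and Gronwall's inequality give
$$\|\tilde\zeta-\xi_\theta\|_\infty\le e^{\kappa(b-a)}\Phi_\theta+o(1).$$
For large $i$ the projection is therefore inactive, and $\zeta=\tilde\zeta$. Thus $x=\xb+\tau\zeta$ is a trajectory of $F$, with $|x(a)-\xb(a)|+\|\dot x-\vb\|_{L^1}=O(\tau)$ and
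\begin{equation}\label{dev}
\zeta(a)=\xi_\theta(a),\qquad k_0\|\zeta-\xi_\theta\|_\infty\le K\Phi_\theta+o(1).
\end{equation}

\medskip
\noindent\textbf{Step 6:} \emph{Verify the endpoints, the cost and the state constraint.}

At the fixed point, $\theta_j\sum_r\ip{\mathbf n_r}{\mathbf e}^-=\ip{\mathbf n_j}{\mathbf e}^-$ for every $j$. Suppose $\mathbf e\ne0$. Then the sum is positive, and $\ip{\mathbf n_j}{\mathbf e}>0$ for some $j$. For this $j$ we must have $\theta_j=0$. But then \eqref{d2} and \eqref{dev} give $\ip{\mathbf n_j}{\mathbf e}\le-\delta+o(1)$, a contradiction for large $i$. So $\mathbf e=0$, that is, $(x(a),x(b))=\chi(\tau c_\theta)+d\in E+d$.

By Lebourg's mean value theorem \cite{Cla83}, the upper semicontinuity of $\partial^Cl$, \eqref{dev} and \eqref{d1},
$$l(x(a),x(b))-l(\eb)\le\tau\big(s_\emptyset(y_\theta)+K\Phi_\theta+o(1)\big)\le-\delta\tau\quad\text{for large }i.$$

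Finally, suppose that for infinitely many $i$ one of these arcs $x_i=\xb+\tau_i\zeta_i$, with parameter $\theta^i$, has $h(t_i,x_i(t_i))>0$ at some $t_i$. On the segment from $\xb(t_i)$ to $x_i(t_i)$, apply the mean value theorem between the last zero of $h(t_i,\cdot)$ and the endpoint. It gives a point of the segment where $h(t_i,\cdot)>0$, and a Clarke subgradient $\gamma_i$ there, with $\ip{\gamma_i}{\zeta_i(t_i)}>0$. Along a subsequence $(t_i,\gamma_i,\theta^i)\to(t,\gamma,\theta)$, where $(t,\gamma)\in\Gamma$. By \eqref{dev}, $\ip\gamma{\xi_\theta(t)}+K\Phi_\theta\ge0$. This contradicts \eqref{d1}, and (B) is proved. \qed

\section{Proof of Theorem \ref{main}}

The proof has three stages. Write $S(t,x)=\{u:(x,u)\in S(t)\}$, and discard the null set on which [L] or [BS] fails.

\smallskip
\noindent\textbf{Stage 1:} \emph{The control sets are Lipschitz in $x$.}

Let $x,x'\in\xb(t)+(\eps/4)\B$ and $u\in S(t,x)$. Let $(y,v)$ minimize $|v-u|+(k_S+1)|y-x'|$ over $S(t)$. Comparison with $(x,u)$ gives $|y-x'|\le|x-x'|$, so $|y-\xb(t)|<\eps$. If $y\ne x'$, then $N^L_{S(t)}(y,v)$ contains some $(\alpha,\beta)$ with $|\alpha|=k_S+1$ and $|\beta|\le1$. This is excluded by [BS], which passes to limiting normals. Hence $v\in S(t,x')$ and $|v-u|\le(k_S+1)|x-x'|$. In particular these sets are nonempty, since $\ub(t)\in S(t,\xb(t))$.

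\smallskip
\noindent\textbf{Stage 2:} \emph{Reduction to $(Q)$.}

Adjoin a state $z\in\R^k$ with free endpoints. For $|x-\xb(t)|\le\eps/4$ put
$$F(t,x,z)=\{(f(t,x,u),\,u-\ub(t)):\ u\in S(t,x)\},$$
and extend $F$ to all $x$ by projecting $x$ on that ball. The values are closed, and for fixed $(x,z)$ the graph in $t$ is measurable. By Stage~1 and [L], $F$ satisfies [F].

Apply Proposition~\ref{prop} to the arc $(\xb,0)$, with the cone $C\times\R^{2k}$ and any generating sequence of scales. Alternative (B) with $d=0$ would give admissible processes $(x,\ub+\dot z)$ that contradict local minimality. So (A) holds. None of the data depends on $z$. Hence the $z$-components of $\alpha$, $\gamma$ and $p(a)$ vanish, and so do those of $p$ and $q$. Dropping them, we have (i) and (iii)--(vi).

\smallskip
\noindent\textbf{Stage 3:} \emph{The adjoint inclusion.}

Let $(\alpha',0,q',\beta')$ be a proximal normal to $\Gr F(t,\cdot)$ at a point corresponding to some $(x,u)$ near $(\xb(t),\ub(t))$. Up to a quadratic term centred at $(x,u)$, the function $\ip{-q'}{f(t,\cdot,\cdot)}-\ip{(\alpha',\beta')}\cdot$ has a local minimum over $S(t)$ at $(x,u)$. The sum rule gives
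$$(\alpha',\beta')\in\partial^L_{x,u}\ip{-q(t)}{f(t,x,u)}+k_f|q'-q(t)|\B+N^L_{S(t)}(x,u).$$
Pass to the limit and use \eqref{inN} and \eqref{scale}. For almost every $t$ we find that $\alpha(t,\varphi)\in\mathcal D(t,q(t))$ for $\nu_t$-almost every $\varphi$. In finite dimensions, the mean of a probability measure carried by a set lies in the convex hull of that set. Thus $\dot p(t)\in\co\mathcal D(t,q(t))$.

Now let $t\in\mathcal T$, and let $\tau\downarrow0$. The distance functions of the sets $(S(t)-(\xb(t),\ub(t)))/\tau$ converge pointwise, so these sets converge in the sense of Painlev\'e--Kuratowski \cite[Chapter 4]{RW98}. The difference quotients of $f(t,\cdot,\cdot)$ converge locally uniformly, by [L]. Therefore the magnified graphs of $F(t,\cdot)$ converge, and so do their distance functions $\varphi^\tau_t$. For almost every $t\in\mathcal T$ the measure $\nu_t$ is then a Dirac mass, and $\dot p(t)\in\mathcal D(t,q(t))$. This is \eqref{nohull}. \qed

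\section{Examples}

We identify $\R^2$ with $\C$, write $\mathrm i$ for the imaginary unit, and take $\I=[0,1]$ and $h=-1$. Thus $\mu=0$ and $q=p$.

\begin{example}[\emph{Removing the hull excludes abnormal multipliers}]
Consider $\dot x=u$, $\dot y=x^2/|x|$, $|u|\le1$, with $x,y,u\in\C$, at the origin. The maximum condition forces $p_x=0$. The convexified adjoint inclusion then holds with any constant $p_y$, because $x^2/|x|$ is even. On the other hand, in polar coordinates $\ip{-p_y}{x^2/|x|}=|p_y|\,r\cos(2\vartheta-\vartheta_0)$ for some $\vartheta_0$. Every limiting subgradient of this function has norm at least $|p_y|$. So the unconvexified inclusion forces $p_y=0$, and Corollary~\ref{cor} proves local controllability.
\end{example}

\begin{example}[\emph{The average over scales is needed}]
Let $N(r)=1-\log r$ and $\psi(r)=r/N(r)$ for $0<r\le1$, with $\psi(0)=0$. Then $\psi$ is convex and $C^1$, and $\psi'(0)=0$. For $x=re^{\mathrm i\vartheta}$ in the unit disc put
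$$g(t,x)=r\cos(\vartheta-tN(r)),\qquad W(t,x)=-\frac r{N(r)}\sin(\vartheta-tN(r)),$$
both extended by zero at $x=0$. We minimize $y(1)$ subject to
$$\dot x=u,\qquad\dot y=g(t,x)+5\psi(|u|),\qquad|u|\le\tfrac12,\qquad x(0)=0,\quad y(0)=0.$$

The function $W$ is $C^1$, with $\partial_tW=g$ and $|\nabla_xW|\le4/N(r)$. For an admissible process put $\ell=\int_0^1|u|\,dt$, so that $|x(t)|\le\ell$. The chain rule and Jensen's inequality give
$$\int_0^1g\,dt=W(1,x(1))-\int_0^1\ip{\nabla_xW}u\,dt\ge-5\psi(\ell)\ge-5\int_0^1\psi(|u|)\,dt .$$
So the zero process is optimal.

In the polar frame, $\nabla_xg=(\cos\vartheta'-t\sin\vartheta',\,-\sin\vartheta')$ with $\vartheta'=\vartheta-tN(r)$. Hence $\frac12\le|\nabla_xg|\le2$, and the hypotheses of Theorem~\ref{main} hold. Since $g(t,\cdot)$ takes the value $-r$ on each circle $|x|=r$, any proximal subgradient at the origin has norm at least $1$. It follows that $0\notin\partial^L_xg(t,0)$.

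Suppose that (iv) held with the tangent cone, and that \eqref{nohull} held almost everywhere. We would get $p_y=-\lambda_0$, $p_x=0$ and $0\in\lambda_0\partial^L_xg(t,0)$. All the multipliers would then vanish.
\end{example}

\begin{example}[\emph{$C^\circ$ cannot be replaced by $N^L_E$}]\label{ex2}
We first construct the dynamics. For $g\in\C$ with $|g|\le\frac12$, let
$$B(g,\vartheta)=\frac{e^{\mathrm i\vartheta}+g}{1+\bar ge^{\mathrm i\vartheta}}=e^{\mathrm i\beta(g,\vartheta)}.$$
The phase $\beta$ is real and smooth, its first derivatives are bounded, and $\partial_\vartheta\beta\ge\frac13$. The mean of $B(g,\cdot)$ over a period is $g$.

Choose a smooth compactly supported $G\colon\C\to\frac12\B$ with $G(z)=z/2$ for $|z|=1$. Choose a smooth $\psi\ge0$, supported in $(\frac12,2)$, with $\sum_{j\in\mathbb Z}\psi(2^js)=1$ for $s>0$. Let $[j]\in\{0,1\}$ be the parity of $j$. For $z\in\C$ and $\omega=(\omega_0,\omega_1)\in\R^2$ define
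$$\Psi(s,z,\omega)=s^2\sum_j\psi(2^js)\,B_j,\qquad B_j=B\big(G(z/s^2),4^j\omega_{[j]}\big),$$
when $s>0$, and put $\Psi=0$ when $s\le0$. At most two terms are nonzero, and they have different parities. The map $\Psi$ is Lipschitz for $|s|\le1$. It is differentiable everywhere, with derivative zero on $\{s=0\}$.

For $v\in\C$ and $0<s\le1$, put $b_j=\psi(2^js)\ip v{\mathrm iB_j}$. The derivative of the $j$-th term of $\ip v\Psi$ in $\omega_{[j]}$ is $4^js^2\,\partial_\vartheta\beta\;b_j$, whose modulus is at least $|b_j|/12$. Its gradient in $z$ is bounded by a constant times $|b_j|$. Hence, for some constant $c_1$,
\begin{equation}\label{hide}
|\nabla_z\ip v\Psi|\le c_1|\nabla_\omega\ip v\Psi|,\qquad|\partial_s\ip v\Psi|\le c_1|v|\,|s|.
\end{equation}
The second bound uses the fact that $|z|=O(s^2)$ wherever $DG(z/s^2)\ne0$.

Next we construct the endpoint set. For $r\ge0$ and $y\in\C$, let $\Sigma(r,y)$ be the circle $|z|=r$ with an open arc removed. The arc is centred at $ry/|y|$ and has half-length $\min\{r,\max\{|y|-r/4,0\}\}$. When $|y|\le r/4$ or $r=0$, nothing is removed. For $|y|\ge r/4>0$, the angular half-width and the central angle of the arc have gradients bounded by $4/r$. So $\Sigma$ is Lipschitz for the Hausdorff distance. Consequently the set
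$$E_1=\{(s,z,y):\ z\in\Sigma(\max\{s,0\}^2,y)\}$$
is closed, and for some constant $c_2$
\begin{equation}\label{lipE}
(n_s,n_z,n_y)\in N^L_{E_1}(0)\ \Longrightarrow\ |(n_s,n_y)|\le c_2|n_z|.
\end{equation}

We now minimize $-s(1)$ subject to
\begin{gather*}
\dot s=0,\qquad\dot z=0,\qquad\dot\omega=u\in[0.99,1.01]^2,\qquad\dot y=\Psi(s,z,\omega),\\
y(0)=0,\qquad(s(1),z(1),y(1))\in E_1 .
\end{gather*}
The reference process is $s=0$, $z=y=0$, $\omega(t)=(t,t)$, $u=(1,1)$. The velocity sets are compact and convex, the control set is constant, and $\mathcal T=[0,1]$.

This process is a strong local minimum. Indeed, suppose that an admissible process has $0<s\le10^{-2}$. Then $|z|=s^2$, and $g:=G(z/s^2)=z/(2s^2)$. In each nonzero term we have $4^{-j}<4s^2$. Writing $1=(1-u_{[j]})+\dot\omega_{[j]}$ and using the mean value of $B$, we get
$$\Big|\int_0^1(B_j-g)\,dt\Big|\le\tfrac32\big(10^{-2}+2\pi\,4^{-j}\big)<\tfrac1{20}.$$
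So $|y(1)-z/2|<s^2/20$. The arc removed from $\Sigma(s^2,y(1))$ then has angular half-width greater than $\frac15$. The angle between $z$ and $y(1)$ is at most $\arcsin\frac1{10}<\frac15$. Thus $z\notin\Sigma(s^2,y(1))$, a contradiction.

Suppose finally that $(p,\lambda_0)$ satisfies \eqref{nohull} and $(p(0),-p(1))\in\lambda_0\nabla l+N^L_E(\eb)$. The control is interior, so $p_\omega=0$ and hence $\dot p_\omega=0$. The bounds \eqref{hide} pass to limiting subgradients and give $\dot p_z=0$ and $\dot p_s=0$. Also $\dot p_y=0$. Since $s(0)$ and $z(0)$ are free, $p_s=0$ and $p_z=0$. The terminal condition then reads $(\lambda_0,0,-p_y)\in N^L_{E_1}(0)$, and \eqref{lipE} forces $\lambda_0=0$ and $p_y=0$. Theorem~\ref{main} is therefore false with $N^L_E(\eb)$ in place of $C^\circ$.
\end{example}

\end{document}
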